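# Planar Optimal Transport of Bounded Contrast to Sub-Pixel Accuracy in Near-Linear Work and Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical solvers for optimal transport (OT) with squared Euclidean cost appear to need a number of iterations per level that does not grow with the resolution. The existing bound of this kind assumes that all iterates are regular, and it counts a whole linear program as one iteration. We give a hierarchical algorithm that needs neither concession. Each iteration is one pass over a linear-size active support and one FFT Poisson solve.

Consider two probability measures on the unit square, either images or point clouds with $O(1)$ points per pixel, whose $n$ pixel masses all lie within a factor $\kappa$ of one another. No smoothness is assumed. With $O(\kappa)$ iterations per level and $\mathrm{poly}(\kappa/\varepsilon)$ final iterations, the algorithm finds feasible dual potentials whose value is within $\varepsilon/n$ of the unregularized optimum. For fixed $\kappa$ and $\varepsilon$ this takes $O(n\log n)$ work, $O(\log^2 n)$ parallel depth and $O(n)$ memory. For images we also compute an exactly feasible coupling with $O(n)$ nonzero entries and the same accuracy, in $O(n\log^5 n)$ work and $O(\log^5 n)$ depth. The dual result extends to every fixed dimension $d$, with accuracy $\varepsilon n^{-2/d}$, under a condition on the instance that holds for positive Hölder densities.

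## 1 Introduction

The quadratic Wasserstein distance is a standard way to compare images and shapes. For finitely supported measures $\mu,\nu$ of equal mass, it is computed from the Kantorovich linear program (LP) and its dual,

$$\mathrm{OT}=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi=\max_{f(x)+g(y)\le c(x,y)}\int f\,d\mu+\int g\,d\nu,\qquad c(x,y)=\tfrac14|x-y|^2. \tag{1}$$

Here $\Pi(\mu,\nu)$ is the set of couplings, and the factor $\frac14$ is a convenient normalization.

For two images with $n$ pixels on the unit square, (1) has $n^2$ variables. Resolving it at the scale of one pixel calls for additive accuracy of order $1/n$, about $10^{-6}$ at a megapixel. We ask whether a first-order method can reach this accuracy with linear memory and a number of iterations per level that is independent of $n$.

**Related work** Three lines of work bear on this question. The first consists of general solvers. Sinkhorn's algorithm (Cuturi, 2013) and dual extrapolation (Jambulapati et al., 2019) parallelize well, but their bounds are polynomial in the inverse accuracy. The latter has depth $\widetilde O(n)$ at accuracy $1/n$. On grids, the flow model of Auricchio et al. (2018) and the algorithm of van den Brand et al. (2023) give an exact sequential solution in time $n^{1+1/d+o(1)}$ for polynomially bounded integer data (Jacobs & Phillips, 2026).

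The second is dual ascent with a Poisson preconditioner, which we borrow. The back-and-forth method of Jacobs & Léger (2020) is very fast in experiments, but their ascent guarantee assumes Hessian bounds on all iterates. A recent continuum analysis (arXiv:2612.18090) leaves grid-based schemes to future work.

The third is multiscale methods (Mérigot, 2011; Schmitzer, 2016). Our starting point is `HALO` (Anonymous, 2026), which alternates between enlarging an active support and solving the restricted LP on a GPU. Its Theorem 1 bounds the number of LP solves per level by a constant, provided that the maps of all iterates are uniformly Lipschitz and stay near the initial map. The work inside those solves is not bounded. For a successor method, Xia et al. (2026) prove finite termination.

**Main contributions** We propose `MIDAS` (**mid**point **as**cent), which places a single potential halfway between source and target. For inputs of bounded contrast (Definition 1) we prove the following.

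i) The regularity that keeps the active support of linear size is an invariant of the iteration (Proposition 1).

ii) In the plane, the number of first-order iterations per level is independent of the resolution, and the dual error is any prescribed fraction of a squared pixel width (Theorem 1). The input may be as rough as positive white noise.

iii) The same holds in every fixed dimension if some near-optimal plan leaves no large hole at its midpoint. This is the case for positive Hölder densities (Proposition 2).

iv) For planar images, a sparse and exactly feasible coupling of the same accuracy is found in near-linear work and polylogarithmic depth (Theorem 2).

**Organization** Section 2 presents the algorithm and its iteration bound. Section 3 treats the recovery of a coupling, and Section 4 discusses limitations. All proofs are in Appendix A.

**Notation** From now on we use pixel units. The domain is $\Omega=[0,r]^d$, where $r\ge2$ is a power of two, and it is partitioned into $n=r^d$ unit pixels. Let $\mathbb G_h=h\mathbb Z^d$. Functions on $\mathbb G_h$ are $2r$-periodic, and sums and integrals run over one period. We write $\langle u,v\rangle=h^d\sum uv$.

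On lattice functions, $\nabla_i$ and $\Delta_i$ are the forward and centered second difference quotients, and $\Delta=\sum_i\Delta_i$. We set $\|u\|_E^2=\langle-\Delta u,u\rangle$ and, for mean-zero $\sigma$, $\|\sigma\|_*^2=\langle\sigma,(-\Delta)^{-1}\sigma\rangle$. Unless stated otherwise, constants $C$ depend only on $d$. Work and depth count exact arithmetic operations on a concurrent-read parallel machine.

## 2 MIDAS: A Hierarchical Midpoint Algorithm

### 2.1 Outline of the Framework

**Definition 1 (Contrast)** *Measures $\mu,\nu$ on $\Omega$ have contrast $\kappa$ if their total masses agree and each gives every pixel a mass in $[1,\kappa]$, carried by $O(1)$ atoms. They are images if all atoms are pixel centers.*

An error of $\varepsilon n$ in these units is an error of at most $\varepsilon n^{-2/d}$ for probability measures on the unit cube.

We extend $\mu,\nu$ by even reflection to $2r$-periodic measures. A coupling on $\Omega$ reflects to a periodic coupling. Conversely, a periodic coupling folds back without any increase in cost, because folding is 1-Lipschitz. The optimum per period is therefore $2^d\,\mathrm{OT}$. Periodic potentials are returned to $\Omega$ by averaging over the $2^d$ reflections. It thus suffices to solve the periodic problem.

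For $u$ on $\mathbb G_h$, define

$$Q_hu(y)=\min_{z\in\mathbb G_h}\Big[u(z)+\tfrac12|y-z|^2\Big],\qquad J_h(u)=\int Q_h(-u)\,d\mu+\int Q_hu\,d\nu. \tag{2}$$

By the parallelogram identity,

$$Q_h(-u)(x)+Q_hu(y)\le c(x,y)+\operatorname{dist}\big(\tfrac{x+y}2,\mathbb G_h\big)^2. \tag{3}$$

The last term is at most $dh^2/4$. For images it vanishes when $h=\frac12$.

Let each atom choose a minimizer in (2), with ties broken periodically. Define $\rho(u)(z)$ as $h^{-d}$ times the difference between the $\nu$-mass and the $\mu$-mass choosing $z$. Then $\rho(u)$ is a supergradient of the concave function $J_h$.

**Algorithm 1** `MIDAS`

1. Set $u=0$ on $\mathbb G_{r/2}$.
2. For $h=r/2,r/4,\dots,1$:
   - prolongate $u$ to $\mathbb G_h$, unless this is the first level;
   - set $u\leftarrow\texttt{reset}(\texttt{ascend}(u))$, using the marginals of level $h$.
3. Prolongate $u$ to a final lattice $\mathbb G_h$. For images take $h=\frac12$. For point clouds take a power of two $h\le\frac12$ of order $\sqrt{\varepsilon/\kappa}$.
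4. Set $u\leftarrow\texttt{ascend}(u)$, using the original marginals.
5. Return $f=Q_h(-u)$ and $g=Q_hu$. For point clouds, subtract $dh^2/4$ from $f$.

### 2.2 Hierarchy: Coarsening That Preserves Barycenters

The marginals of level $h\ge1$ live on $\mathbb G_{2h}$. Each atom is split among the corners of its cell with multilinear weights. The splitting preserves barycenters, and this makes the coarsening error second order even for rough data. We write $\bar J_h$ for the objective (2) with these marginals.

To prolongate $u$, we copy each value of $\Delta u$ to the fine points of its half-open lattice cell and solve the fine Poisson equation. As in cascadic multigrid (Bornemann & Deuflhard, 1996), coarse problems are never revisited.

### 2.3 Sparsity: An Active Support That Stays Small

Comparing $z$ with its $2d$ neighbors shows that $y$ can choose $z$ only if

$$\nabla_iu(z-he_i)-\tfrac h2\le y_i-z_i\le\nabla_iu(z)+\tfrac h2\qquad(1\le i\le d). \tag{4}$$

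This is a midpoint analogue of shielding (Schmitzer, 2016). The *active support* pairs each $z$ with the target atoms in the box (4), and with the source atoms in the corresponding box for $-u$. One pass over it determines $\rho(u)$.

**Algorithm 2** `ascend`$(u_0)$, with step size $\tau$ and $K$ iterations

1. For $k=0,\dots,K-1$, set $u_{k+1}=u_k+\tau(-\Delta)^{-1}\rho(u_k)$.
2. Return the average of $u_0,\dots,u_{K-1}$.

Call $u$ *admissible* if $|\Delta u|\le d+1$ everywhere. Call a measure *$\Lambda$-bounded* if every closed cube of side $h$ has mass at most $\Lambda h^d$.

**Proposition 1** *Let both marginals be $\Lambda$-bounded, let $u_0$ be admissible, and let $\tau\Lambda(2d+1)^d\le1$. Then every iterate of Algorithm 2 is admissible. Its nonempty boxes have sides at most $(2d+1)h$, and $|\rho(u_k)|\le(2d+1)^d\Lambda$.*

On rough data, a potential with a good objective value need not be close to an optimal one in $\|\cdot\|_E$. In the plane the next step repairs this. For $d\ne2$, `reset` is the identity.

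**Algorithm 3** `reset`$(u)$ for $d=2$

1. On $\mathbb G_{2h}$ set $f=Q_h(-u)$. Then set $g(y)=\min_x[c(x,y)-f(x)]$, and then $f(x)=\min_y[c(x,y)-g(y)]$.
2. For each $y$, choose a partner $x$ with $f(x)+g(y)=c(x,y)$ and deposit $+4$ at their midpoint. For each $x$, choose such a partner $y$ and deposit $-4$ at their midpoint. Call the result $\rho_0$.
3. Return $\frac12\Delta^{-1}\rho_0$.

This step rests on the identity $\det(I+A)-\det(I-A)=2\operatorname{tr}A$ for $2\times2$ matrices. Midpoint coordinates, and the fact that they linearize the planar Monge–Ampère equation with constant right-hand side, are classical (Lewy, 1937; Minty, 1962).

**Definition 2 (Filled midpoint)** *An instance is $M$-filled, for $M\ge1$, if it has a coupling of cost at most $\mathrm{OT}+Mn$ whose image under $(x,y)\mapsto\frac{x+y}2$ gives mass at least $1$ to every cube of side $M$ in $\Omega$.*

**Theorem 1 (Scale-independent iteration bound)** *Let $\mu,\nu$ have contrast $\kappa$, and let $0<\varepsilon\le1$. Assume that $d=2$, or that the instance is $M$-filled, in which case the constants also depend on $M$. With the parameters of Appendix A.3, Algorithm 1 returns feasible potentials satisfying*

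$$\int f\,d\mu+\int g\,d\nu\ge\mathrm{OT}-\varepsilon n.$$

*It uses $O(\kappa)$ iterations on each level of Step 2. Step 4 uses $O(\kappa^3\varepsilon^{-2})$ iterations for images and $\mathrm{poly}(\kappa/\varepsilon)$ for point clouds. Up to factors $\mathrm{poly}(\kappa/\varepsilon)$, the work is $O(n\log n)$, the depth is $O(\log^2n)$ and the memory is $O(n)$.*

**Proposition 2** *Fix two positive Hölder continuous probability densities on $[0,1]^d$. Form images by integrating them over pixels and rescaling by a common factor. Then the hypotheses of Theorem 1 hold with $\kappa$ and $M$ independent of the resolution.*

## 3 Recovering a Feasible Coupling

The usual way to repair an infeasible plan moves the unmatched mass arbitrarily. Here that could cost order $r^2$ per unit of mass, which is too much.

We instead route mass along rows and then along columns, as in Auricchio et al. (2018); see Shen & Zheng (2010) for a continuum version. A second ascent makes the two halves of the route nearly agree. We then remove the mismatch exactly, by a smooth variant of dyadic coupling (Dereich et al., 2013). The main estimate is that the optimal intermediate measure cannot concentrate on a few rows or columns of any window (Lemma 7).

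**Theorem 2** *Let $\mu,\nu$ be planar images of contrast $\kappa$, and let $0<\varepsilon\le1$. A deterministic algorithm computes $\pi\in\Pi(\mu,\nu)$ with $O(n)$ nonzero entries and cost at most $\mathrm{OT}+\varepsilon n$. It uses $O(\kappa^8\varepsilon^{-2}n\log^5n)$ work, $O(\kappa^8\varepsilon^{-2}\log^5n)$ depth and $O(n)$ memory.*

Together, the two theorems give a primal–dual pair whose gap certifies the accuracy.

## 4 Discussion

For planar inputs of bounded contrast, scale independence follows from the data alone, with every first-order step counted. The theorems concern a new algorithm and do not show that `HALO` itself has this property.

Several limitations remain. We reach additive accuracy, at a cost polynomial in $1/\varepsilon$, rather than an exact optimizer. Empty pixels are allowed in Proposition 1 but not in the theorems. Exact couplings are constructed only for planar images, and rough data in dimension $d\ge3$ require Definition 2. The constants are not optimized, and we report no experiments.

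## A Proofs of Theoretical Results

Throughout, $\mathrm{OT}$ is the periodic optimum, and $\tilde v$ is the multilinear interpolant of a lattice function $v$.

### A.1 Proof of Proposition 1

The box (4) has sides $h(1+\Delta_iu(z))$. If it is nonempty, these are nonnegative and sum to $h(d+\Delta u(z))$. For admissible $u$ this gives the bounds on the sides and on $\rho$.

One step replaces $\Delta u$ by $\Delta u-\tau\rho$, a change of at most $1$. If $\Delta u(z)>d$, the box for $-u$ is empty, so $\rho(z)\ge0$ and $\Delta u(z)$ does not increase. Otherwise its new value is at most $d+1$. The lower bound is symmetric. ∎

### A.2 Estimates for the Midpoint Objective

The first lemma is a form of Ilmanen's insertion lemma (see Bernard, 2010).

**Lemma 1** *For every feasible periodic pair $(f,g)$ there is a periodic $U\in C^{1,1}(\mathbb R^d)$ with $-I\le D^2U\le I$ such that, for all atoms $x,y$ and all $z\in\mathbb R^d$,*

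$$f(x)\le-U(z)+\tfrac12|x-z|^2,\qquad g(y)\le U(z)+\tfrac12|y-z|^2.$$

*Proof.* Put $a(z)=\min_x[\frac12|x-z|^2-f(x)]$ and $b(z)=\max_y[g(y)-\frac12|y-z|^2]$. Feasibility gives $b\le a$. Let $\Gamma$ be the convex envelope of $a+\frac12|z|^2$. It dominates the convex function $b+\frac12|z|^2$.

The second differences of $a+\frac12|z|^2$ with increment $e$ are at most $2|e|^2$. Translating convex combinations by $\pm e$ gives the same bound for $\Gamma$. Take $U=\Gamma-\frac12|z|^2$. It is periodic, since translation by a period changes $\frac12|z|^2$ by an affine function. ∎

**Lemma 2** *Let $F$ be periodic with $\frac12|y|^2-F$ convex, and let $\nu$ be $\Lambda$-bounded. Let $\nu'$ be obtained by moving each $y$ to a random point $y'$ with mean $y$ and $|y'-y|_\infty\le2h$. Then $|\int F\,d(\nu'-\nu)|\le C\Lambda h^2n$.*

*Proof.* Put $\varphi=\frac12|y|^2-F$. The quadratic term contributes $O(\Lambda h^2n)$, so it suffices to bound the integral of the Jensen gap $\mathbb E\varphi(y')-\varphi(y)\ge0$.

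Take $p$ with $|p-y|_\infty\le h/2$, and subtract from $\varphi$ a supporting affine function at $p$. The result is nonnegative and convex. Its value at $y'$ is at most its average over the cube of radius $h$ about $y'$. Hence the Jensen gap is at most

$$C\Big(\operatorname{avg}_{|q-p|_\infty\le4h}\varphi(q)-\varphi(p)\Big).$$

This expression is nonnegative, and its integral in $p$ is $O(h^2n)$ because the periodic part cancels. Average over $p$ and integrate against $\nu$. The resulting density in $p$ is at most $\Lambda$. ∎

From now on, $U$ is the function given by Lemma 1 for a fixed optimal pair $(f^\star,g^\star)$. We use the same letter for its restrictions to lattices, which are admissible. Lemma 2 applies to every $Q_hu$. With (3), we obtain

$$\mathrm{OT}\le J_h(U)\le\sup J_h\le\mathrm{OT}+C\kappa h^2n,\qquad |\bar J_h-J_h|\le C\kappa h^2n\quad(h\ge1). \tag{5}$$

Thus one function $U$ is nearly optimal on all levels.

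**Lemma 3** *Let $J$ be the objective (2) for any two $\Lambda$-bounded marginals of equal mass. Let $u$ be admissible, and let $\sigma$ have mean zero with $|\sigma|=O(\Lambda)$. Put $\delta=\sup_v[J(v)-J(u)-\langle\sigma,v-u\rangle]$. Then, for any choice of minimizers,*

$$\|\rho(u)-\sigma\|_*^2\le C\Lambda(\delta+\Lambda h^2n).$$

*Proof.* Let $|\Delta v|\le1$ and put $S=2Q_hu-Q_h(u+v)-Q_h(u-v)\ge0$. We first show that

$$\int S\,dy\le C\|v\|_E^2. \tag{6}$$

For $|t|\le1$, let $I(t)=\int Q_h(u+tv)\,dy$. The points choosing $z$ form a polytope $L_z(t)$, whose volume is continuous and piecewise polynomial in $t$. We have $I'(t)=\sum_zv(z)\operatorname{vol}L_z(t)$. The facet $F_{zz'}$ between two full-dimensional cells moves with normal speed $(v(z')-v(z))/|z'-z|$. So, for all but finitely many $t$,

$$-I''(t)=\sum_{\text{facets}}\operatorname{area}(F_{zz'})\frac{(v(z)-v(z'))^2}{|z-z'|}.$$

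This is the usual semi-discrete Hessian (Kitagawa et al., 2019). By Cauchy–Schwarz along $[z,z']$, it is at most

$$\sum_{B}\operatorname{Lip}(\tilde v|_B)^2\sum_{\text{facets}}\operatorname{area}(F_{zz'})\operatorname{length}([z,z']\cap B),$$

where $B$ runs over lattice cells. To prove (6), it suffices to bound the inner sum by $Ch^d$.

Let $\Gamma$ be the convex envelope of the lattice function $u+tv+\frac12|z|^2$. If $p\in[z,z']$ and $y\in F_{zz'}$, then $y\in\partial\Gamma(p)$. By monotonicity, $(p,y)\mapsto p+y$ is injective on the graph of $\partial\Gamma$. The right prisms $([z,z']\cap B)+\operatorname{relint}F_{zz'}$ are therefore disjoint. The inner sum is their total volume, and they all lie in $B+\partial\Gamma(B)$.

It remains to show that $\partial\Gamma(B)$ has diameter $O(h)$. Every point of the graph of $\Gamma$ is a convex combination of lattice contact points. At a contact point the box (4) for $u+tv$ is nonempty, so each $1+\Delta_i(u+tv)$ is at most $2d+2$ there. Translating the combination gives

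$$\Gamma(p+he_i)+\Gamma(p-he_i)-2\Gamma(p)\le Ch^2\qquad\text{for all }p.$$

Fix $p\in B$ and subtract a supporting affine function at $p$. The remainder lies in $[0,Ch^2]$ at the points $p\pm(d+1)he_i$, and hence on their convex hull. That hull contains every $B\pm he_i$. So all subgradients of the remainder on $B$ are $O(h)$, which proves (6).

Now spread each atom uniformly over the cube of side $h$ centered at it. The resulting density is at most $\Lambda$. Lemma 2 and (6), applied to $u$ and to $-u$, give

$$2J(u)-J(u+v)-J(u-v)\le C\Lambda(\|v\|_E^2+h^2n).$$

Since $J(u-v)\le J(u)-\langle\rho(u),v\rangle$, it follows that

$$\delta\ge\langle\rho(u)-\sigma,v\rangle-C\Lambda(\|v\|_E^2+h^2n).$$

Take $v=(C'\Lambda)^{-1}(-\Delta)^{-1}(\rho(u)-\sigma)$ with $C'$ large. Proposition 1 ensures $|\Delta v|\le1$, and the lemma follows. ∎

**Lemma 4** *Let $J$ be as in Lemma 3, with $J(U)\ge\sup J-O(\Lambda h^2n)$. Let $u_0$ be admissible and $\tau\le1/(C\Lambda)$. Then $\bar u=\texttt{ascend}(u_0)$ is admissible and*

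$$J(U)-J(\bar u)\le\frac{\|u_0-U\|_E^2}{\tau K}+C\tau\Lambda^2h^2n.$$

*Proof.* Put $e_k=J(U)-J(u_k)$. Proposition 1 lets us apply Lemma 3 with $\sigma=0$ at every step. With concavity, this gives

$$\|u_{k+1}-U\|_E^2\le\|u_k-U\|_E^2-\tau(2-C\tau\Lambda)e_k+C\tau^2\Lambda^2h^2n.$$

The factor $2-C\tau\Lambda$ is at least $1$. Sum over $k$ and use Jensen's inequality. ∎

### A.3 Proof of Theorem 1

**Lemma 5** *Under the hypotheses of Theorem 1, let $h\ge1$, let $u$ be admissible, and put $\delta=\sup\bar J_h-\bar J_h(u)$. Then $\texttt{reset}(u)$ is admissible and*

$$\|\texttt{reset}(u)-U\|_E^2\le C_0(\delta+\kappa h^2n).$$

*The constant $C_0$ is absolute if $d=2$, and depends only on $d$ and $M$ otherwise.*

*Proof for $d=2$.* Midpoints of $\mathbb G_{2h}$ lie in $\mathbb G_h$, so by (3) the pair $(f,g)$ of Algorithm 3 has value at least $\bar J_h(u)$. After the two transforms, every point has a tight partner.

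Tight pairs satisfy $(x-x')\cdot(y-y')\ge0$, so distinct tight pairs have distinct midpoints. Hence $|\rho_0|\le4$, and the output is admissible.

Apply Lemma 1 to $(f,g)$ to obtain $\hat u$. Then $\bar J_h(\hat u)\ge\bar J_h(u)$. At the midpoint of a tight pair both inequalities of Lemma 1 are equalities, so that midpoint is a minimizer for both points.

Let $J^0$ be the objective (2) when both marginals put mass $4h^2$ on each point of $\mathbb G_{2h}$, and write $\rho^0(\cdot)$ for its supergradient. We have just shown that $\rho_0$ is a valid choice of $\rho^0(\hat u)$.

*Step 1: $\rho_0$ is close to $\rho^0(U)$.* The marginals of level $h$ put mass at least $h^2$ on each point, so $\bar J_h-\frac14J^0$ is concave. For $w=(\hat u+U)/2$, (5) gives

$$2J^0(w)-J^0(\hat u)-J^0(U)\le4\big[2\bar J_h(w)-\bar J_h(\hat u)-\bar J_h(U)\big]\le C(\delta+\kappa h^2n).$$

Put $\sigma=\rho^0(w)$. Then $w$ maximizes $J^0-\langle\sigma,\cdot\rangle$, and the left side above is the sum of the deficits of $\hat u$ and $U$ for that function. Lemma 3, applied at both points with $\Lambda=4$, yields

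$$\|\rho_0-\rho^0(U)\|_*^2\le C(\delta+\kappa h^2n). \tag{7}$$

*Step 2: $\rho^0(U)$ is close to $2\Delta U$.* Write $DU$ for the ordinary gradient. If $y=p+DU(p)$, then $p$ minimizes $U+\frac12|y-\cdot|^2$ over $\mathbb R^2$. Rounding $p$ to the lattice with multilinear probabilities shows that, for every $v$,

$$Q_hv(y)-Q_hU(y)\le(\tilde v-U)(p)+Ch^2.$$

The map $p\mapsto p+DU(p)$ is a Lipschitz, surjective gradient of a convex function, so almost every $y$ has exactly one preimage. Integrate in $y$ by the area formula, with Jacobian $\det(I+D^2U)$. Do the same for $-v$ and $-U$, and add. The two Jacobians differ by $2\operatorname{tr}D^2U$.

Use Lemma 2 to pass from Lebesgue measure to $J^0$, and note that $|U-\tilde U|\le Ch^2$. We get

$$J^0(v)-J^0(U)\le\langle\sigma_\star,v-U\rangle+Ch^2n,\qquad\text{where }\ \langle\sigma_\star,v\rangle:=2\int\tilde v\operatorname{tr}D^2U.$$

Here $\sigma_\star$ has mean zero and $|\sigma_\star|\le4$. By Lemma 3, $\|\rho^0(U)-\sigma_\star\|_*^2\le Ch^2n$. Since $DU$ is 1-Lipschitz,

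$$|\langle\sigma_\star-2\Delta U,v\rangle|=2\Big|\int DU\cdot D\tilde v-\langle\nabla U,\nabla v\rangle\Big|\le Ch\sqrt n\,\|v\|_E.$$

Combining these bounds with (7) gives $\|\rho_0-2\Delta U\|_*^2\le C(\delta+\kappa h^2n)$, which is the claim.

*Proof for $M$-filled instances.* Constants may now depend on $M$. Put $v=u-U$ and

$$\gamma(p)=\max_{z,z'\in\mathbb G_h}\big[v(z)-v(z')-2|z-p|^2-2|z'-p|^2\big]\ge-Ch^2.$$

Fix atoms $x,y$ with midpoint $p$ and slack $s=c(x,y)-f^\star(x)-g^\star(y)$. Consider the gaps in the two inequalities of Lemma 1 as functions of $z$. They are nonnegative, have Hessians in $[0,2I]$, and sum to $s$ at $p$. Any such function $a$ satisfies $|Da|^2\le4a$, and hence $a(z)\le2a(p)+2|z-p|^2$. Testing (2) at $z$ and $z'$ gives

$$c(x,y)-Q_h(-u)(x)-Q_hu(y)\ge\gamma(p)-s.$$

Integrate against the reflected coupling of Definition 2, and let $m$ be its midpoint measure. By (5),

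$$\int\gamma_+\,dm\le\delta+C\kappa h^2n. \tag{8}$$

We next use the interior estimate of Brandt (1966). If $|\Delta v|\le H$ and $v$ has oscillation $o$ on the lattice cube of radius $kh$ about $z$, then

$$|v(z+he_i)-v(z-he_i)|\le d\,o/k+Hkh^2. \tag{9}$$

To check it, take $z=0$, $h=1$, $i=1$. On the half-cube $q_1\ge0$, the maximum principle bounds $|v(q_1,q')-v(-q_1,q')|$ by

$$ok^{-2}\big(|q'|^2+q_1(dk-(d-1)q_1)\big)+Hq_1(k-q_1).$$

Evaluating at $q=e_1$ gives (9).

Now let $|p-z|_\infty\le Mh$. Then $o\le\gamma_+(p)+Ck^2h^2$. Choose $kh$ of order $h+\sqrt{\gamma_+(p)}$. By (9), the squared central difference quotients of $v$ at $z$ are at most $C(\gamma_+(p)+h^2)$.

The cubes $|p-z|_\infty\le Mh$ have $m$-mass at least $h^d/C$ and bounded overlap. Average over $p$ with respect to $m$, sum over $z$, and apply (8). This proves the claim for central differences. Forward and central quotients differ by $\frac h2\Delta_iv$, and Parseval's identity gives $\sum_i\langle\Delta_iv,\Delta_iv\rangle\le\langle\Delta v,\Delta v\rangle\le Cn$. ∎

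**Lemma 6** *Prolongation $P$ from $\mathbb G_{h'}$ to $\mathbb G_h$ preserves admissibility, and $\|Pu-U\|_E\le\|u-U\|_E+Ch'\sqrt n$.*

*Proof.* The first claim is immediate. For a fine test function $v$, let $\bar v$ be its averages over coarse cells. By construction, $\langle\nabla Pu,\nabla v\rangle=\langle\nabla u,\nabla\bar v\rangle$.

Each $\nabla_i\bar v(z)$ is an average of values of $\nabla_iv$ within distance $Ch'$ of $z$. Each fine value receives total weight $(h/h')^d$. Hence $\|\bar v\|_E\le\|v\|_E$. Since $DU$ is Lipschitz, we also have

$$|\langle\nabla U,\nabla\bar v\rangle-\langle\nabla U,\nabla v\rangle|\le Ch'\sqrt n\,\|v\|_E.$$

Take the supremum over $\|v\|_E\le1$. ∎

*Proof of Theorem 1.* On the levels $h\ge1$ the marginals are $C\kappa$-bounded. Use $\tau=1/(C\kappa)$ and $K=\lceil16C_0/\tau\rceil=O(\kappa)$. We claim that every level ends with

$$\|u-U\|_E^2\le C_1\kappa h^2n.$$

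By induction and Lemma 6, a level starts with squared distance at most $(8C_1\kappa+C)h^2n$. This also holds at $h=r/2$, because $|DU|\le Cr$. By (5) and Lemmas 4 and 5, the level ends with squared distance at most $(C_1/2+C')\kappa h^2n$, where $C'$ does not depend on $C_1$. Take $C_1=2C'$.

Step 4 therefore starts at squared distance $O(\kappa n)$. On its lattice the marginals are $\Lambda$-bounded with $\Lambda=C\kappa h^{-d}$, which is $O(\kappa)$ for images. Choose $\tau=\varepsilon/(C\Lambda^2)$ and then $K=O(\kappa\Lambda^2\varepsilon^{-2})$ large enough. Lemma 4 and (5) give $J_h(u)\ge\mathrm{OT}-\varepsilon n/2$. The output is feasible by (3). For point clouds the subtraction costs $O(\kappa h^2n)$, which is at most $\varepsilon n/2$ if $h$ is a small enough multiple of $\sqrt{\varepsilon/\kappa}$.

On a lattice with $N$ points, the active support has $O(N)$ pairs by Proposition 1. Sorting and the FFT implement one iteration in $O(N\log N)$ work, $O(\log N)$ depth and $O(N)$ memory. The transforms in Algorithm 3 split into one-dimensional Legendre transforms. Planar convex hulls (Atallah & Goodrich, 1986) and binary search compute these within the same bounds. Summing over the $O(\log n)$ levels, whose sizes grow geometrically, completes the proof. ∎

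### A.4 Proof of Proposition 2

Bounded contrast is clear. The reflected densities are positive, periodic and Hölder continuous. For such densities the Brenier potential $\varphi$ is $C^2$, with Hessian bounded above and below (Cordero-Erausquin, 1999). These bounds survive rescaling to pixel units. By uniqueness, $T=D\varphi$ is the reflection of the optimal map on $\Omega$.

The slack $\frac12(\varphi(x)+\varphi^*(y)-x\cdot y)$ is nonnegative, has bounded Hessian, and vanishes on the graph of $T$. Moving $x$ and $T(x)$ to their pixel centers therefore gives a coupling of the images with total slack $O(n)$. Its cost is at most $\mathrm{OT}+O(n)$.

The map $(\mathrm{id}+T)/2$ is a Lipschitz bijection that preserves each reflected copy of $\Omega$. So the continuous midpoint density is bounded below. Rounding moves midpoints by $O(1)$, and Definition 2 holds for a large constant $M$. ∎

### A.5 Proof of Theorem 2

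Translate the pixel centers to $\mathbb Z^2$, take $h=1$, and double the cost to $\frac12|x-y|^2$. Mass moves from $x$ along its row to the site $(i,j)=(y_1,x_2)$, and then along its column to $y$. For periodic $w$ put

$$D(w)=\sum_x\mu(x)\min_i\big[\tfrac12(x_1-i)^2-w(i,x_2)\big]+\sum_y\nu(y)\min_j\big[\tfrac12(y_2-j)^2+w(y_1,j)\big]\le\mathrm{OT}.$$

**Step 1: a formula for the slack.** Extend the optimal source potential to $\mathbb R^2$ by $F(x)=\min_y[\frac12|x-y|^2-g^\star(y)]$, and set

$$w^\star(i,j)=\min_{t\in\mathbb R}\big[\tfrac12(t-i)^2-F(t,j)\big].$$

The two minima in $D(w^\star)$ dominate $f^\star$ and $g^\star$, so $D(w^\star)=\mathrm{OT}$. The function $\frac12i^2-w^\star$ is convex in $i$, as a maximum of affine functions. The function $\frac12j^2+w^\star$ is convex in $j$, as a partial minimum of a jointly convex function. Hence the thresholds

$$\xi=i+\tfrac12-\nabla_1w^\star,\qquad\eta=j+\tfrac12+\nabla_2w^\star$$

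are nondecreasing along rows and columns, respectively. They live on horizontal and vertical edges. We describe rows below; columns are symmetric.

The first bracket in $D(w^\star)$ increases by $\xi_e-x_1$ across an edge $e$. Its excess over its minimum, the *slack* of sending $x$ to site $i$, is therefore

$$\sum_{e\text{ right of }i}(x_1-\xi_e)_++\sum_{e\text{ left of }i}(\xi_e-x_1)_+. \tag{10}$$

A *row plan* periodically assigns the $\mu$-mass of each row to sites in that row. Let $A(i,j)$ be the mass of row $j$ with $x_1>0$ sent to sites $\le i$, minus the mass with $x_1\le0$ sent to sites $>i$. The mass arriving at $(i,j)$ is $m_-(i,j)=A(i,j)-A(i-1,j)$.

Conversely, a nondecreasing $A$ with the correct increment per period defines a *sorted* row plan. It sends the quantiles in $(A(i-1,j),A(i,j)]$ to site $i$. Column plans for $\nu$ give $B$ and $m_+$ in the same way. Write $\mathbf A=(A,B)$ and $b=m_+-m_-$.

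An optimal coupling gives a field $\mathbf A^\star$ with zero slack and $m_-=m_+=m^\star$. By (10), it sends all pixels with $x_1<\xi_e$ to the left of $e$, and all pixels with $x_1>\xi_e$ to the right. Let $X$ be the quantile function of the row. Since pixel masses lie in $[1,\kappa]$,

$$|s-A^\star_e|/\kappa-1\le|X(s)-\xi_e|\le|s-A_e^\star|+1. \tag{11}$$

Put $\Psi_e(a)=\int_{A_e^\star}^a(X(s)-\xi_e)\,ds$, a nonnegative convex function. For sorted plans, summing (10) and its column analogue gives

$$\Psi(\mathbf A):=\sum_e\Psi_e(\mathbf A_e)=\operatorname{cost}(\mathbf A)+\langle b,w^\star\rangle-\mathrm{OT}. \tag{12}$$

Let $\Theta=(|\mathbf A-\mathbf A^\star|-\kappa)_+$. By (11) and summation by parts,

$$\|\Theta\|_2^2\le2\kappa\Psi(\mathbf A),\qquad\|b\|_*^2\le\|\mathbf A-\mathbf A^\star\|_2^2\le C\kappa^2n+C\kappa\Psi(\mathbf A). \tag{13}$$

**Step 2: a warm start.** Theorem 1 supplies a feasible periodic pair $(f,g)$ with gap $O(n)$. Compute

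$$w^-(i,j)=\min_{x_1}\big[\tfrac12(x_1-i)^2-f(x_1,j)\big],\qquad w^+(i,j)=\max_{y_2}\big[g(i,y_2)-\tfrac12(y_2-j)^2\big].$$

The row thresholds $\xi'$ of $w^-$ and the column thresholds $\eta'$ of $w^+$ are nondecreasing, so (10) holds for them too. Feasibility gives $w^+\le w^-$. It follows that the row slack of the optimal coupling for $w^-$, plus its column slack for $w^+$, is at most the gap of $(f,g)$.

Every pixel strictly between $\xi_e$ and $\xi'_e$ contributes at least $|x_1-\xi'_e|$ to that slack. So edge $e$ contributes at least $\frac12(|\xi_e-\xi'_e|-2)_+^2$. Hence $(\nabla_1w^-,\nabla_2w^+)$ is within $C\sqrt n$ of $\nabla w^\star$ in $\ell^2$. One Poisson solve projects this field onto gradients and gives $w_0$ with $\|w_0-w^\star\|_E^2\le Cn$.

**Step 3: nearly balanced plans.** The minimizers in $D(w_k)$ form sorted plans $\mathbf A_k$, with imbalance $b_k$. Set $w_{k+1}=w_k+\tau(-\Delta)^{-1}b_k$. By (12),

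$$\langle b_k,w^\star-w_k\rangle=\Psi(\mathbf A_k)+\mathrm{OT}-D(w_k)\ge\Psi(\mathbf A_k).$$

Let $0<\delta\le1$ and $\tau=\delta/(C\kappa^2)$. Then (13) gives

$$\|w_{k+1}-w^\star\|_E^2\le\|w_k-w^\star\|_E^2-\tau\Psi(\mathbf A_k)+C\tau^2\kappa^2n.$$

Take $K=\lceil\kappa^2/\delta^2\rceil$ steps. From now on, $\mathbf A$ is the average of $\mathbf A_0,\dots,\mathbf A_{K-1}$, and $m_\pm$, $b$, $\Theta$ refer to it. Summing the last inequality and using convexity,

$$\Psi(\mathbf A)\le C\delta n,\qquad\|b\|_*=\frac{\|w_K-w_0\|_E}{\tau K}\le C\delta\sqrt n. \tag{14}$$

**Step 4: the optimal measure is spread over rows.** Consider the Markov chain $Z_{k+1}=\lfloor(Z_k+\zeta+\zeta')/2\rfloor$ on $\mathbb Z^2$, with fresh independent $\zeta,\zeta'$ uniform on $\{0,1\}^2$. It serves only to define weights. Let $P(q,p)$ be its transition probabilities, and let $\omega_{k,q}(z)=\Pr(Z_k=q\mid Z_0=z)$.

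With $\ell=2^k$ we have $\omega_{k,q}(i,j)=\theta(i)\theta'(j)$. Both factors are translates of the discrete quadratic spline $\ell^{-2}\,\mathbf 1_\ell*\mathbf 1_\ell*\mathbf 1_\ell$, where $\mathbf 1_\ell$ is the indicator of $\ell$ consecutive integers.

This spline is symmetric and unimodal, takes values in $[0,1]$, and has differences at most $1/\ell$. Its second differences equal $\ell^{-2}$, $-2\ell^{-2}$, $\ell^{-2}$ on three consecutive blocks of length $\ell$. On the middle block it is at least $\frac12$. In particular $-\Delta\theta\le4\theta/\ell^2$.

For a periodic measure $m$, write $m(k,q)=\sum_{z\in\mathbb Z^2}\omega_{k,q}(z)m(z)$.

**Lemma 7** *For every row $j$,*

$$\sum_i\omega_{k,q}(i,j)\,m^\star(i,j)\le C\kappa\big(m^\star(k,q)/\ell+1\big).$$

*The same holds for columns.*

*Proof.* For $\ell\le2$ this is trivial, so let $\ell\ge4$. The increments of the thresholds are $\alpha=1-\Delta_1w^\star\ge0$ and $\beta=1+\Delta_2w^\star\ge0$. They satisfy $\Delta_2\alpha=-\Delta_1\beta$.

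For an interval $I$ in a row, counting the pixels between its two end thresholds gives $\alpha(I)-1\le m^\star(I)\le\kappa(\alpha(I)+1)$. The level sets of $\theta$ are intervals, so $H(j):=\sum_i\theta(i)\alpha(i,j)$ satisfies

$$H(j)-1\le\sum_i\theta(i)m^\star(i,j)\le\kappa(H(j)+1). \tag{15}$$

The analogous bounds hold for $\beta$ along columns. Moreover $H\ge0$, and

$$\Delta H(j)=\sum_i(-\Delta\theta)(i)\,\beta(i,j)\le\frac4{\ell^2}V(j),\qquad V(j):=\sum_i\theta(i)\beta(i,j).$$

By symmetry, assume that $j$ is in the left half of the support of $\theta'$. Let $j_2$ be the right end of the middle block, and let $j_1$ minimize $H$ on the third quarter of that block. In the chord of $H$ over $[j,j_2]$, the endpoint $j$ has weight at least $\frac18$ at $j_1$. Comparing $H$ with this chord gives

$$H(j)\le8H(j_1)+\frac C\ell\sum_{j\le j'\le j_2}V(j').$$

On $[j,j_2]$ we have $\theta'\ge\theta'(j)/2$. Therefore

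$$\theta'(j)H(j)\le\frac C\ell\sum\omega_{k,q}(\alpha+\beta)\le C\big(m^\star(k,q)/\ell+1\big),$$

where the last step uses the lower bound in (15) and its column analogue. The upper bound in (15) finishes the proof. ∎

**Step 5: exact balancing.** Let $2^L=2r$. At level $L$, both $m_\pm(L,p)$ equal the total mass per period; call this value $t_L(p)$. For $k=L-1,\dots,0$, define

$$s_\pm(p,q)=t_{k+1}(p)\frac{P(q,p)\,m_\pm(k,q)}{m_\pm(k+1,p)},\qquad t_k(q)=\sum_p\min(s_-,s_+),\qquad e_\pm=s_\pm-\min(s_-,s_+),$$

with $0/0=0$. Thus $t_k$ is the mass that is still matched at level $k$, and $e_\pm$ is the mass released there.

By induction, $t_k(q)\le m_\pm(k,q)$ for both signs. Using this and $P(q,p)m_\pm(k,q)\le m_\pm(k+1,p)$ to compare the two fractions, we get

$$e_\pm(p,q)\le m_\pm(k,q),\qquad e_\pm(p,q)\le|b(k,q)|+|b(k+1,p)|. \tag{16}$$

Define the released measures

$$\lambda^\pm_{k,p}=\sum_qe_\pm(p,q)\frac{\omega_{k,q}\,m_\pm}{m_\pm(k,q)}.$$

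They have equal mass, since $\sum_qs_\pm(p,q)=t_{k+1}(p)$ for both signs. They lie in a common square of side $O(\ell)$. The relation $\omega_{k+1,p}=\sum_qP(q,p)\omega_{k,q}$ gives, by telescoping,

$$m_\pm=t_0+\sum_{k,p}\lambda^\pm_{k,p}.$$

Replace both $\lambda^-_{k,p}$ and $\lambda^+_{k,p}$ by the product measure that has the row sums of the first and the column sums of the second. This moves $m_-$ only along rows and $m_+$ only along columns. Afterwards the two measures are equal and nonnegative.

Let $\mathbf A+W$ be the new field. The replacement at $(k,p)$ changes $A$ only inside its square. On row $j$, the change is at most the mass of $\lambda^-_{k,p}$ in that row.

We bound $W$ in two ways. First, summation by parts bounds $|b(k,q)|$ by $C/\ell$ times the sum of $|\nabla\Delta^{-1}b|$ near the support of $\omega_{k,q}$. The squares of one level have bounded overlap, and each node has $O(1)$ parents and children. By (16) and (14),

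$$\|W\|_1\le CL\,\|\nabla\Delta^{-1}b\|_1\le CL\delta n. \tag{17}$$

Second, fix $k,p,q$ with $P(q,p)>0$. Let $S$ be a square of side $C\ell$ containing the support of $\omega_{k+1,p}$ and its adjacent edges. Let $a_S$ be the average of $|\mathbf A-\mathbf A^\star|$ over $S$, and let $a_{S,j}$ be the average of $|A-A^\star|$ over row $j$ of $S$.

Summation by parts and (16) bound both $e_-(p,q)$ and $|m^\star(k,q)-m_-(k,q)|$ by $C\ell a_S$. With Lemma 7, summation by parts along row $j$ then gives

$$\sum_i\omega_{k,q}(i,j)\,m_-(i,j)\le C\kappa\big(m_-(k,q)/\ell+1+a_S\big)+Ca_{S,j}.$$

Multiply by $e_-(p,q)/m_-(k,q)\le1$ and sum over $q$. The mass of $\lambda^-_{k,p}$ in row $j$ is at most $C\kappa(1+a_S)+Ca_{S,j}$.

Now use $|\mathbf A-\mathbf A^\star|\le\kappa+\Theta$. Averaging over squares or row segments of bounded overlap is a bounded operation on $\ell^2$. Summing over the levels, and treating columns in the same way, we obtain

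$$|W|\le C\kappa^2L+W',\qquad\|W'\|_2\le C\kappa L\|\Theta\|_2. \tag{18}$$

**Step 6: cost and complexity.** Multiply (18) by $|W|$ and sum. With (13), (14) and (17),

$$\|W\|_2^2\le C\kappa^2L\|W\|_1+\|W'\|_2^2\le C\kappa^3L^2\delta n.$$

By (11),

$$\Psi(\mathbf A+W)\le\Psi(\mathbf A)+\sum_e|W_e|\,(1+\kappa+\Theta_e+|W_e|)\le C\kappa^3L^2\delta n.$$

Choose $\delta=\varepsilon/(C\kappa^3L^2)$. The sorted plans of $\mathbf A+W$ have zero imbalance, so by (12) their cost is at most $\mathrm{OT}+\varepsilon n$.

These plans have $O(r)$ entries per row and per column. Joining them at each site by the north-west corner rule gives a coupling of the same cost with $O(n)$ entries. Fold it back to $\Omega$ and divide by $4$.

Step 3 takes $O(\kappa^8\varepsilon^{-2}\log^4n)$ iterations. Each consists of one-dimensional Legendre transforms, prefix sums and a Poisson solve, at a cost of $O(n\log n)$ work and $O(\log n)$ depth. Step 5 takes $O(n)$ work and $O(\log n)$ depth per level. The final joining uses sorting and prefix sums. Only running averages and one level of the balancing need to be stored at a time, so the memory is $O(n)$. ∎
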